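# Escaping Saddle Points under Hessian Heterogeneity: Two Sharp Curvature Thresholds for Communication Efficient Nonconvex Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local methods for nonconvex distributed learning reach second-order optimal points in about as many rounds as first-order ones, provided that the curvature tolerance $\gamma$ is tied to the gradient tolerance $\varepsilon$. We untie the two and ask how much negative curvature can be ruled out without extra communication. Suppose that $P$ workers hold objectives with $\rho$-Lipschitz Hessians, Hessian heterogeneity $\zeta$ and initial gap $\Delta$. Put $\delta=(1-1/P)\zeta$ and $\Lambda=\rho^2\Delta/\gamma^3$. Up to the additive first-order cost $O(1+\zeta\Delta/\varepsilon^2)$, the optimal number of rounds in high dimension is $\Theta(\Lambda)$ for $\gamma<\delta$, $\Theta(\sqrt\Lambda)$ for $\delta<\gamma<2\delta$, and zero for $\gamma>2\delta$. Both thresholds are exact for every $P\ge2$. The lower bounds cover all randomized protocols with polynomial-length messages, even with unlimited local computation. The square-root phase requires exponential local computation: with polynomially many local queries, the cost stays $\Theta(\Lambda)$ up to $2\delta$.

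## 1 Introduction

In distributed learning, $P$ workers minimize the average $f$ of their local objectives, and the scarce resource is often the number of communication rounds. Local computation can replace communication when the objectives are similar. If the local Hessians differ by at most $\zeta$, then $O(1+\zeta\Delta/\varepsilon^2)$ rounds suffice to reach $\|\nabla f\|\le\varepsilon$, however large the gradient Lipschitz constant is [7, 10, 14].

Murata and Suzuki [11] extended this to saddle points. Given enough local computation, their method BVR-L-PSGD also guarantees $\nabla^2f\succeq-\sqrt{\rho\varepsilon}\,I$ in $\widetilde O(1+\zeta\Delta/\varepsilon^2)$ rounds. The Hessian Lipschitz constant $\rho$ is absent from this rate, but it is present in the guarantee. For a prescribed guarantee $\nabla^2f\succeq-\gamma I$, the bounds of [11] and of its successor FLEDGE [13] acquire the term $\zeta\rho^2\Delta/\gamma^4$. Thus similarity is known to remove the first Lipschitz constant from the round complexity, but not the second.

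**Open question.** *For which curvature tolerances $\gamma$ can the number of rounds be made independent of $\rho$? For the other tolerances, how fast must it grow with $\rho$?*

### Main Contributions

We answer both questions, except at two boundary values of $\gamma$. Write

$$\delta=(1-1/P)\zeta,\qquad \Lambda=\rho^2\Delta/\gamma^3,\qquad R_1=1+\zeta\Delta/\varepsilon^2 .$$

As $\rho\to\infty$ with the other parameters fixed, the optimal number of rounds is

$$\Theta(\rho^2)\ \text{ if }\gamma<\delta,\qquad \Theta(\rho)\ \text{ if }\delta<\gamma<2\delta,\qquad \Theta(1)\ \text{ if }\gamma>2\delta .$$

The middle rate comes from a new two-stage algorithm. It uses the fact that a stall of *all* workers certifies a small gap for a regularized objective.

The hardest part of the analysis is the matching lower bound, which must reach each threshold without losing a constant factor in $\zeta$. It places no linear-span or oracle restriction on the algorithm.

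We also show that exponential local computation buys exactly a square root, and does so only between the two thresholds. Table 1 summarizes the results.

| Result | Communication rounds | Range | Local computation |
|---|---|---|---|
| BVR-L-PSGD [11], FLEDGE [13] | $\widetilde O(R_1+(\zeta/\gamma)\Lambda)$ | all $\gamma$ | polynomial |
| Algorithm 1 | $O(R_1+\Lambda)$ | all $\gamma$ | polynomial |
| **Algorithm 2** | $O(R_1+\sqrt\Lambda)$ | $\delta<\gamma\le2\delta$ | unlimited |
| Algorithm 1 | $O(R_1)$ | $\gamma>2\delta$ | polynomial |
| **Lower bound** | $\Omega(\Lambda)$ | $\gamma<\delta$ | unlimited |
| **Lower bound** | $\Omega(\sqrt\Lambda)$ | $\gamma<2\delta$ | unlimited |
| **Lower bound** | $\Omega(\Lambda)$ | $\gamma<2\delta$ | polynomial |

*Table 1: Rounds needed for $\|\nabla f\|\le\varepsilon$ and $\nabla^2f\succeq-\gamma I$. Constants may depend on $P$ and $\gamma/\zeta$.*

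### Related Work

**Local methods.** Our local step is the drift-corrected proximal step of DANE [16]. Its first-order rate for nonconvex objectives is in [7]; see also [8, 17] for SCAFFOLD. Algorithm 1 is an elementary combination of this step with negative curvature descent.

**Lower bounds.** Building on the chains of [6], Arjevani et al. [2] proved that $\Omega(\gamma^{-3})$ second-order queries are needed on one machine, matching cubic regularization [12]. Splitting a chain among workers gives round lower bounds for structurally restricted algorithms [3, 14]. Alistarh and Korhonen [1] bound the number of bits that arbitrary protocols need for global minimization. None of these results locates a threshold in $\gamma/\zeta$.

**Communication complexity.** We use round elimination [9, 15], which was applied to correlated inputs in [4]. The idea of hiding one large disagreement among many small ones comes from the gap-$\ell_\infty$ problem [5]. We combine the two through tensorization of maximal correlation [18].

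## 2 Problem Definition and Assumptions

**Notation.** $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices and tensors. We write $[n]=\{1,\dots,n\}$.

**Definition 2.1 (Second-order optimality).** A point $x$ is *$(\varepsilon,\gamma)$-optimal* for $f$ if $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\gamma I$.

### 2.1 Problem Settings

**Objective function.** Worker $p\in[P]$, where $P\ge2$, holds $f_p:\mathbb R^d\to\mathbb R$. The goal is an $(\varepsilon,\gamma)$-optimal point of $f=\frac1P\sum_pf_p$.

**Communication settings.** In each round, every worker broadcasts $\mathcal M$ bits. They may depend arbitrarily on its objective, the earlier messages and shared randomness. The output is a function of the messages and the shared randomness. A protocol is *correct* if it succeeds with probability at least $1/2$ on every instance satisfying the assumptions below.

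**Local computation.** With budget $\mathcal B$, a worker accesses $f_p$ only through $\mathcal B$ adaptive queries per round. A query at $x$ returns $f_p(x)$, $\nabla f_p(x)$ and $\nabla^2f_p(x)$. With unlimited budget, the worker knows $f_p$ completely.

**Evaluation criteria.** Let $R_\infty$ be the least $R$ such that correct $R$-round protocols exist in every dimension, with $\mathcal M$ polynomial in $d$ and unlimited budget. Define $R_{\rm poly}$ in the same way, with $\mathcal B$ also polynomial in $d$. The polynomials may depend on the other problem parameters.

### 2.2 Theoretical Assumptions

**Assumption 1 (Hessian heterogeneity).** $\|\nabla^2f_p(x)-\nabla^2f_{p'}(x)\|\le\zeta$ for all $p,p',x$, where $\zeta>0$.

**Assumption 2 (Hessian Lipschitzness).** Each $\nabla^2f_p$ is $\rho$-Lipschitz.

**Assumption 3 (Initial gap).** $f(0)-\inf f\le\Delta$.

**Assumption 4 (Finite scale).** Each $\nabla f_p$ is $L$-Lipschitz, and $\|\nabla f_p(0)\|\le G$.

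Assumption 4 is used only to round messages to finitely many bits. Assumption 1 implies

$$\|\nabla^2f_p(x)-\nabla^2f(x)\|\le\delta .\tag{1}$$

Our upper bounds use heterogeneity only through (1). The thresholds are therefore the same if (1) is taken as the definition of similarity, as in [8].

## 3 Main Ideas and Proposed Algorithms

### 3.1 Review of the Local Surrogate

For $\mu\in(\delta,2\delta]$, a worker that knows $\nabla f(x)$ can form

$$\Phi_{p,x}(y)=f_p(y)-f_p(x)+\langle\nabla f(x)-\nabla f_p(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .$$

Call $y$ a *local solution* if $\Phi_{p,x}(y)\le0$, $\nabla\Phi_{p,x}(y)=0$ and $\nabla^2\Phi_{p,x}(y)\succeq0$. Passing from $\nabla^2\Phi_{p,x}$ to $\nabla^2f$ loses $\mu$ for the regularizer and $\delta$ for heterogeneity. This is the origin of the threshold $2\delta$.

### 3.2 A Stall of All Workers Is a Certificate

The second loss cancels when the surrogates are averaged:

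$$\frac1P\sum_p\Phi_{p,x}(y)=f(y)-f(x)+\tfrac\mu2\|y-x\|^2 .\tag{2}$$

Suppose that no worker can push its surrogate below $-D$. Then the right-hand side of (2) is at least $-D$ everywhere, and we can optimize it in place of $f$. This costs only about $\delta$ in curvature. Reaching such a stall takes $O(\Delta/D)$ rounds, and the remaining saddle points cost $O(\rho^2D/\gamma^3)$ rounds. Balancing the two gives $\sqrt\Lambda$.

### 3.3 Concrete Procedures

**Algorithm 1: Descend$(\{f_p\},x,\varepsilon,\gamma)$.** Set $\mu=\min\{2\delta,\gamma-\delta\}$ if $\gamma>2\delta$, and $\mu=2\delta$ otherwise. Repeat the following steps.

1. Exchange gradients at $x$. Worker 1 broadcasts a local solution $y$ of $\Phi_{1,x}$. Exchange gradients and Hessians at $y$.
2. If $\|\nabla f(y)\|>\varepsilon$, set $x\leftarrow y$.
3. Otherwise, if $\lambda_{\min}(\nabla^2f(y))<-\gamma$, take a corresponding unit eigenvector $v$ with $\langle\nabla f(y),v\rangle\le0$ and set $x\leftarrow y+(\gamma/\rho)v$.
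4. Otherwise, return $y$.

**Algorithm 2: Certify-then-Descend$(\{f_p\},\varepsilon,\gamma)$, for $\delta<\gamma\le2\delta$.** Set $x=0$ and

$$\nu=\frac{\gamma-\delta}3,\qquad\mu=\delta+\nu,\qquad D=\min\Big\{\frac{\nu\varepsilon^2}{8\gamma^2},\frac{\sqrt{\nu^3\Delta}}\rho\Big\}.$$

1. Exchange gradients at $x$. Every worker broadcasts a global minimizer $y_p$ of $\Phi_{p,x}$ and the minimum value.
2. If $\Phi_{p,x}(y_p)<-D$ for some $p$, set $x\leftarrow y_p$ and go to step 1.
3. Put $g_p=f_p+\frac{\mu+\nu}2\|\cdot-x\|^2$ and return Descend$(\{g_p\},x,\varepsilon/2,\nu)$.

## 4 Complexity Analysis

Proofs of the upper bounds are in Appendix A, and proofs of the lower bounds are in Appendix B.

### 4.1 Finding Second-Order Optimal Points

**Proposition 4.1 (Descent Lemma).** Under Assumptions 1 and 3, $\Phi_{p,x}$ has a global minimizer. Every local solution $y$ satisfies

$$f(y)\le f(x)+\Phi_{p,x}(y),\qquad\|\nabla f(y)\|^2\le6\delta\,(f(x)-f(y)),\qquad\nabla^2f(y)\succeq-(\mu+\delta)I .$$

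**Corollary 4.2.** Under Assumptions 1–3, Algorithm 1 started at $0$ returns an $(\varepsilon,\gamma)$-optimal point in $O(R_1+\Lambda)$ rounds and never increases $f$. If $\gamma>2\delta$, it takes $O(R_1)$ rounds and Hessians need not be sent.

**Proposition 4.3 (Square-root phase).** Under Assumptions 1–3, Algorithm 2 returns an $(\varepsilon,\gamma)$-optimal point within

$$O\Big(1+\frac{\gamma^2\Delta}{(\gamma-\delta)\varepsilon^2}+\frac{\rho\sqrt\Delta}{(\gamma-\delta)^{3/2}}\Big)\ \text{rounds.}$$

*Remark (Resources).* These statements use exact messages, and their constants are absolute. Appendix A.2 shows that $O(d^2\log(2d))$ bits per message suffice, and that Algorithm 1 needs a budget independent of $d$. Sending only $d$-dimensional vectors, as in [11], costs a logarithmic factor in rounds for fixed $\gamma/\zeta$.

### 4.2 Lower Bounds

From now on in this section, $c,C>0$ depend only on $P$ and $\gamma/\zeta$. We assume $L\ge C\zeta$ and put $\mathcal X=1+\Lambda+\rho^2\varepsilon^2/\zeta^4$.

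**Proposition 4.4 (Unlimited local computation).** Let $d\ge C\mathcal X^4\log(2\mathcal M)$. Every correct protocol needs

- at least $c\Lambda-1$ rounds if $\gamma<\delta$;
- at least $c\sqrt\Lambda-1$ rounds if $\gamma<2\delta$.

**Proposition 4.5 (Limited local computation).** Let $\gamma<2\delta$ and $d\ge C\mathcal X^4\log(2\mathcal B)$. Every correct protocol with budget $\mathcal B$ needs at least $c\Lambda-1$ rounds, whatever its message length.

The first construction hides a chain of $T$ saddle points along a path in a large tree. Along this path every worker has curvature about $-\delta$. Each worker sees the same curvature along many decoys, where the other workers cancel it. Resolving the path takes $\Omega(T)$ rounds, and the initial gap is $O(T)$.

The second construction has two scales. A coarse chain has $T$ links of length $\Theta(\sqrt T)$. On the current link all workers have the same curvature $-\delta$, so the whole heterogeneity allowance is still available there. We spend it on a fine chain inside that link. The two curvatures add to $-2\delta$, and the gap is $O(T^2)$.

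### 4.3 The Optimal Number of Rounds

Combining these results gives the main theorem.

**Theorem 4.6 (Final Theorem).** Under Assumptions 1–4 with $L\ge C\zeta$:

1. If $\gamma<\delta$, then $c\Lambda-1\le R_\infty\le R_{\rm poly}\le C(R_1+\Lambda)$.
2. If $\delta<\gamma<2\delta$, then
$$c\sqrt\Lambda-1\le R_\infty\le C(R_1+\sqrt\Lambda),\qquad c\Lambda-1\le R_{\rm poly}\le C(R_1+\Lambda).$$
3. If $\gamma>2\delta$, then $R_\infty\le R_{\rm poly}\le CR_1$.

*Proof.* The upper bounds are Corollary 4.2 and Proposition 4.3, implemented as in Appendix A.2. If $\mathcal M$ or $\mathcal B$ is polynomial in $d$, the dimension condition of Proposition 4.4 or 4.5, respectively, holds for all large $d$. ∎

*Remark (The usual tolerance).* If $\gamma=\sqrt{\rho\varepsilon}$, then $\Lambda=\gamma\Delta/\varepsilon^2$. Near either threshold this has the order of the first-order term, so the usual convention hides both transitions. They appear when $\sqrt{\rho\varepsilon}\gg\gamma$.

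## 5 Conclusion

The communication cost of escaping saddle points changes order at exactly two curvature tolerances, $(1-1/P)\zeta$ and twice that value. Below the first it is quadratic in $\rho$, and above the second it is independent of $\rho$. Between them it is linear in $\rho$, but only for workers with exponential local computation.

We have not determined the complexity at the thresholds themselves or optimized the additive term $R_1$. The constants in our lower bounds depend on $P$ and deteriorate near the thresholds.

## A Upper Bounds

### A.1 Exact Messages

**Proof of Proposition 4.1.** Let $e(y)=\Phi_{p,x}(y)-f(y)+f(x)$. Then $e(x)=0$ and $\nabla e(x)=0$, and (1) gives $(\mu-\delta)I\preceq\nabla^2e\preceq(\mu+\delta)I$. Hence

$$e(y)\ge\tfrac{\mu-\delta}2\|y-x\|^2.\tag{3}$$

This proves the first inequality and shows that $\Phi_{p,x}$ is coercive.

A nonnegative function with $3\delta$-Lipschitz gradient satisfies $\|\nabla e\|^2\le6\delta e$. At a local solution, $\nabla f(y)=-\nabla e(y)$, $e(y)\le f(x)-f(y)$ and $\nabla^2f(y)\succeq-\nabla^2e(y)$. The other two inequalities follow. ∎

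**Proof of Corollary 4.2.** Each iteration takes three rounds, and $f(y)\le f(x)$ always holds. Step 2 decreases $f$ by at least $\varepsilon^2/(6\delta)$. Step 3 decreases it by at least

$$\frac\gamma2\Big(\frac\gamma\rho\Big)^2-\frac\rho6\Big(\frac\gamma\rho\Big)^3=\frac{\gamma^3}{3\rho^2}.$$

So there are at most $1+6\delta\Delta/\varepsilon^2+3\Lambda$ iterations. If $\gamma>2\delta$, then $\mu+\delta\le\gamma$ and step 3 is never taken. ∎

**Proof of Proposition 4.3.** Every move in step 2 decreases $f$ by more than $D$, so there are at most $\Delta/D$ moves. At step 3, identity (2) shows that $g=\frac1P\sum_pg_p$ satisfies

$$g(y)\ge g(x)-D+\tfrac\nu2\|y-x\|^2\qquad\text{for all }y.$$

The $g_p$ satisfy Assumptions 1 and 2, and the gap of $g$ at $x$ is at most $D$. By Corollary 4.2, step 3 takes $O(1+\delta D/\varepsilon^2+\rho^2D/\nu^3)$ rounds.

Its output $\hat x$ has $g(\hat x)\le g(x)$, so $\|\hat x-x\|\le\sqrt{2D/\nu}\le\varepsilon/(2\gamma)$. Therefore

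$$\|\nabla f(\hat x)\|\le\frac\varepsilon2+(\mu+\nu)\frac\varepsilon{2\gamma}\le\varepsilon,\qquad\nabla^2f(\hat x)\succeq-(\mu+2\nu)I=-\gamma I.$$

Substituting $D$, and noting that $\delta D\le\varepsilon^2$, gives the round bound. ∎

### A.2 Finite Messages and Finite Budget

Run the algorithms with tolerances $\varepsilon/2$ and $\gamma'<\gamma$, where $\gamma'$ lies in the same regime as $\gamma$. Allow an error of norm $\upsilon\le1$ in each broadcast quantity and in the three conditions defining a local solution. Cap each loop at twice its iteration bound above.

By (3), a surrogate step satisfies

$$\tfrac{\mu-\delta}2\|y-x\|^2\le f(x)-\inf f+\upsilon(1+\|y-x\|).$$

By induction over the iterations, all points therefore lie in a ball whose radius is independent of $d$. On this ball, Assumptions 2 and 4 bound all broadcast quantities independently of $d$. They also bound the Lipschitz constants of $f$, $\nabla f$ and $\nabla^2f$ there.

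Each estimate in Appendix A.1 thus holds with an error that tends to zero with $\upsilon$, uniformly in $d$. Fix $\upsilon$ so that every nonfinal iteration keeps half of its decrease and the output is $(\varepsilon,\gamma)$-optimal. Rounding entries to multiples of $\upsilon/d$ uses $O(d^2\log(2d))$ bits.

For the local solutions, use cubic regularization [12]. On a function that is bounded below and has a Lipschitz Hessian, this monotone method reaches an $(\upsilon,\upsilon)$-optimal point. Its number of queries depends only on $\upsilon$, the gap and the Lipschitz constant. So Algorithm 1 needs a budget independent of $d$.

*Remark (Vector messages).* Let $A=\nabla^2f(y)$ and $A_1=\nabla^2f_1(y)$. If the step length in step 3 of Algorithm 1 is halved, it suffices to find a direction of curvature at most $-\gamma/2$ whenever $\lambda_{\min}(A)<-\gamma$. If $\lambda_{\min}(A_1)\le-\delta-\gamma/2$, worker 1 already has one.

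Otherwise put $B=A_1+(\delta+\gamma)I\succ0$ and $B'=B-A-\frac\gamma2I$, so that $0\preceq B'\preceq(2\delta+\gamma/2)I$. If $\lambda_{\min}(A)<-\gamma$, then $B^{-1/2}B'B^{-1/2}$ has an eigenvalue at least $1+\gamma/(4\delta+\gamma)$. With high probability, the randomized power method finds $v\ne0$ with $v^\top B'v\ge v^\top Bv$ in $\widetilde O(1+\delta/\gamma)$ steps, and this $v$ is such a direction. Each step needs one distributed Hessian-vector product.

## B Lower Bounds

We first build instances with heterogeneity close to $1$, and rescale them in Appendix B.6. Put $\delta_0=1-1/P$ and let $\eta>0$ be small. In Appendices B.1–B.5, $C$ and $O(\cdot)$ depend only on $P$, while $C_\eta$ may also depend on $\eta$. No constant depends on the integers $T\ge1$ and $N\ge2$.

### B.1 The Hidden Path

Consider the complete $N$-ary tree of depth $T$. Write $w^-$ for the parent of $w$, and $w\succ a$ if $w$ is a strict descendant of $a$. Let $\iota(w)\in[P]$ be congruent to the depth of $w$ modulo $P$. We say that worker $\iota(w)$ is *blind* to $w$.

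Choose a uniformly random path $v_0,\dots,v_T$ from the root to a leaf. Its nodes are *true* and all others are *false*.

Every worker receives a card at every node. A card is either blank, with strength $0$, or a triple

$$(\alpha,j,\pi)\in\{1/K,2/K,\dots,1\}\times[P]\times[N]$$

consisting of a strength, a name and a pointer to a child. The integer $K\ge1/\eta$ is fixed in Appendix B.3. Given the path, nodes are dealt independently, as follows.

- **False node.** Draw a uniform *seed* $(l,j,\pi)\in\{0,\dots,K-1\}\times[P]\times[N]$. Each worker independently receives $(l/K,j,\pi)$ or $((l+1)/K,j,\pi)$, with equal probability. A card of strength $0$ is replaced by the blank.
- **True node $v_l$.** Worker $p$ receives $(1,p,\pi)$. If $l<T$ and $p$ is not blind to $v_{l+1}$, then $\pi$ points to $v_{l+1}$. Otherwise $\pi$ is independent and uniform.

From worker $p$'s card $(\alpha,j,\pi)$ at $w$, define

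$$\alpha_{p,w}=\alpha,\qquad\theta_{p,w}=\alpha\,\mathbf e_j\in\mathbb R^P,\qquad\lambda_{p,w}=\alpha\,(1/P-\mathbb 1_{j=p}).$$

All three are zero for a blank card.

Let $\ell_{p,w}=\alpha_{p,w^-}$ if $p\ne\iota(w)$ and $p$'s card at $w^-$ points to $w$, and let $\ell_{p,w}=0$ otherwise. At the root put $\ell_{p,w}=\mathbb 1_{p\ne\iota(w)}$. Finally, put $\sigma_{p,w}=1/P-\mathbb 1_{p=\iota(w)}$.

A bar denotes the average over $p$. Thus $\bar\sigma_w=0$, and every deal has the following properties.

**(D1)** Each node has at most one child $w$ for which some $\ell_{p,w}\ne0$. For two workers not blind to $w$, $|\ell_{p,w}-\ell_{p',w}|\le1/K$.

**(D2)** If $w$ is true, then $\lambda_{p,w}=-\delta_0$, $\theta_{p,w}=\mathbf e_p$ and $\bar\ell_w=\delta_0$.

**(D3)** If $w$ is false, then $|\lambda_{p,w}-\lambda_{p',w}|\le1$. Moreover, $|\alpha_{p,w}-\alpha_{p',w}|$, $\|\theta_{p,w}-\theta_{p',w}\|$ and $|\bar\lambda_w|$ are at most $1/K$.

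### B.2 Three Templates

Fix a smooth nondecreasing $\varphi$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put $E=\exp(1/\eta)\ge1/\eta$. Define $S_j(z)=\varphi(\eta\log z-j)$ for $z>0$, and $S_j(0)=0$. Then $S_j=0$ below $E^{j-1}$, $S_j=1$ above $E^j$, and

$$|z^rS_j^{(r)}(z)|\le C\eta\qquad(r=1,2,3).\tag{4}$$

Set $M=K^2T$. With $q=z^2/2$, define four profiles,

$$\omega(z)=q\,(1-S_0(q)),\qquad\chi(z)=q\,(S_0(q)-S_3(q)),$$
$$\hat\chi(z)=q\,S_0(q),\qquad\hat\omega(z)=q\,(1-S_3(q/M)),$$

and three switches,

$$\psi(z)=S_2(q),\qquad\hat\psi(n)=S_5(n/M),\qquad\beta(n)=S_2(n/M)-S_6(n/M).$$

Each profile has the form $\phi=q\phi^\circ$ with $\phi^\circ\in[0,1]$. By (4),

$$\phi'=z(\phi^\circ+O(\eta)),\qquad\phi''=\phi^\circ+O(\eta),\qquad|\phi'''|\le C_\eta,\qquad(\phi')^2\le C\phi.\tag{5}$$

The last bound follows from $\phi\ge0$ and $|\phi''|\le C$. Also, $\omega^\circ+\chi^\circ\le1$, with equality when $q\le E^2$.

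A *template* is a family $F_1,\dots,F_P$ of functions of a vector $t$, where $F_p$ depends only on worker $p$'s cards. Each coordinate $i$ is attached to a node. For a coordinate $i$ attached to $w$, with a predecessor $i^-$, put

$$\Xi_{p,i}=-\sigma_{p,w}\chi(t_i)-2\ell_{p,w}\psi(t_{i^-})\omega(t_i).$$

A switch that refers to the parent of the root is defined to be $1$.

**Template I.** There is one coordinate $t_w$ per node, with predecessor $t_{w^-}$. Let

$$F_p=\sum_w\big(\lambda_{p,w}\chi(t_w)+\Xi_{p,w}\big).$$

**Template II.** Use the same coordinates, make all cards at false nodes blank, and let

$$F_p=\sum_w\big(2\lambda_{p,w}\chi(t_w)+\Xi_{p,w}\big).$$

**Template III.** Each node $a$ has a *group* of coordinates $t_{a,w}$, one for $w=a$ and one for each $w\succ a$. The coordinate $t_{a,w}$ is attached to $w$. We call $y_a=t_{a,a}$ the *head* of the group. For $w\succ a$, the predecessor of $t_{a,w}$ is $t_{a,w^-}$. Define

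$$m_a=\sum_{w\succ a}\chi(t_{a,w}),\qquad n_a=m_a+\hat\chi(y_a),\qquad u_{p,a}=\sum_{w\succ a}\chi(t_{a,w})\,\theta_{p,w}.$$

With $\kappa(u)=M\log\sum_{j=1}^P\exp(u(j)/M)$, let

$$W_{p,a}=\alpha_{p,a}\kappa(u_{p,a})-\langle\theta_{p,a},u_{p,a}\rangle+\lambda_{p,a}m_a,$$

$$F_p=\sum_a\Big(\beta(n_a)W_{p,a}-2\ell_{p,a}\hat\psi(n_{a^-})\hat\omega(y_a)+\sum_{w\succ a}\Xi_{p,(a,w)}\Big).$$

In $W_{p,a}$, the last term produces the coarse chain and the middle term produces the fine chain. The soft maximum $\kappa$ prevents the fine chains in false groups from lowering the objective.

We assign the following parameters to the templates.

| Template | $k$ | $b$ |
|---|---|---|
| I | $1$ | $E^3T$ |
| II | $2$ | $E^3T$ |
| III | $2$ | $E^6MT=E^6K^2T^2$ |

Call coordinate $i$ *active* if $t_i^2/2\ge1/E$. Let $A$ be the set of active coordinates, and put $Q=\sum_{i\in A}t_i^2$ and $F=\frac1P\sum_pF_p$. Write $\sigma_{p,i}=\sigma_{p,w}$ when $i$ is attached to $w$.

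**Lemma B.1.** There is $K$, depending only on $\eta$ and $P$, such that each template has the following properties for every deal and every $t$.

- **(T1)** Near $t$, all $F_p$ depend only on the coordinates in a set $J\supseteq A$ with $|J|\le3|A|+1$.
- **(T2)** $|F_p|+\|\nabla F_p\|^2\le C(b+Q)$ and $\|\nabla^2F_p\|+\|\nabla^3F_p\|\le C_\eta$.
- **(T3)** $\|\nabla^2(F_p-F_{p'})+\operatorname{diag}(\sigma_{p,i}-\sigma_{p',i})\|\le1+C\eta$.
- **(T4)** Both $F$ and $\langle t,\nabla F\rangle$ are at least $-Cb-C\eta Q$.
- **(T5)** If no coordinate attached to $v_T$ is active, then $\partial_i^2F\le-k\delta_0+C\eta$ for some $i$.

### B.3 Proof of Lemma B.1

We first record that a slowly varying factor can be treated as a constant.

**Lemma B.2.** Let $S$ satisfy (4). Suppose that $\|\nabla n\|^2+|V|+\|\nabla V\|^2\le Cn$ and $\|\nabla^2n\|\le C$ wherever $n\in\operatorname{supp}S'$. Then

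$$\|\nabla(S(n)V)-S(n)\nabla V\|\le C\eta\sqrt n,\qquad\|\nabla^2(S(n)V)-S(n)\nabla^2V\|\le C\eta.$$

*Proof.* The two differences are $S'V\nabla n$ and

$$S'\,(\nabla n\nabla V^\top+\nabla V\nabla n^\top+V\nabla^2n)+S''V\nabla n\nabla n^\top.$$

Apply (4) to each term. ∎

A *gate* is a product $\psi(t_{i^-})\omega(t_i)$ or $\hat\psi(n_{a^-})\hat\omega(y_a)$ that has nonzero weight for some worker. The variables of its switch *control* the gate, and the remaining variable is its *target*.

By (D1), each coordinate controls at most two gates. Hence it occurs in at most $C$ summands of $F_p$. By Cauchy–Schwarz, this *bounded overlap* has two consequences. Squared gradient norms add, up to a factor $C$. A sum of matrices or third-order tensors supported on the variables of the summands has norm at most $C$ times the largest norm.

Let $Q_a$ be the part of $Q$ that comes from group $a$. By (5),

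$$\|u_{p,a}\|\le m_a\le n_a\le Q_a,\qquad\|\nabla u_{p,a}\|+\|\nabla m_a\|+\|\nabla n_a\|\le C\sqrt{n_a}.\tag{6}$$

The second and third derivatives of these three functions are diagonal, and are bounded by $C$ and $C_\eta$ respectively.

The gradient of $\kappa$ is a probability vector, $\|\nabla^r\kappa\|\le CM^{1-r}$ for $r=2,3$, and

$$\langle\nabla\kappa(u),u\rangle\le\max_ju(j)\le\kappa(u)\le\langle\nabla\kappa(u),u\rangle+M\log P.\tag{7}$$

On the support of $\beta$ we have $EM\le n_a\le E^6M$. There, (6) and (7) give $|W_{p,a}|+\|\nabla W_{p,a}\|^2\le Cn_a$. On the supports of the switches of the non-root gates,

$$\omega\le1\le t_{i^-}^2/(2E),\qquad\hat\omega\le E^3M\le n_{a^-}/E.\tag{8}$$

So Lemma B.2 applies to $\beta(n_a)W_{p,a}$ and to both kinds of gate.

#### Locality and smoothness

The functions $\chi$, $\hat\chi$ and $\psi$ vanish near any inactive value. An inactive coordinate therefore matters only if it is the target of the root gate, or of a gate with an active controlling variable. This proves (T1).

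Every summand $V$ other than the root gate has $|V|+\|\nabla V\|^2$ at most $C$ times the part of $Q$ in its variables. For the root gate the bound is $Cb$. Bounded overlap gives the first half of (T2).

For the second half, the summands built from $\chi,\psi,\omega$ alone have bounded derivatives. The others have the form

$$M\,\Gamma(n_a/M,m_a/M,u_{p,a}/M)\qquad\text{or}\qquad M\,\Gamma(n_{a^-}/M,y_a/\sqrt M).$$

At the arguments that occur, the derivatives of $\Gamma$ up to order three are at most $C_\eta$. Derivatives involving $n$, $m$ or $u$ vanish unless $n\le E^6M$. In that range the gradients in (6) are at most $C_\eta\sqrt M$. The chain rule bounds the second and third derivatives of each summand by $C_\eta$, and bounded overlap finishes (T2).

#### Computing the Hessians

Consider Template III. Fix a group $a$ with $n_a\in\operatorname{supp}\beta$, and write $u_p=u_{p,a}$. Then

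$$\nabla^2W_{p,a}=\operatorname{diag}\big(c_{p,w}\chi''(t_{a,w})\big)_{w\succ a}+Z_p,$$

where, with $\nabla u_p$ the Jacobian,

$$c_{p,w}=\langle\alpha_{p,a}\nabla\kappa(u_p)-\theta_{p,a},\ \theta_{p,w}\rangle+\lambda_{p,a},\qquad Z_p=\alpha_{p,a}(\nabla u_p)^\top\nabla^2\kappa(u_p)\nabla u_p.$$

At most $T$ descendants of $a$ are true, and $\chi\le E^3$. So (D3) and $M=K^2T$ give

$$\|u_p-u_{p'}\|\le m_a/K+2TE^3\le C_\eta M/K,$$
$$\|\nabla u_p-\nabla u_{p'}\|\le C\sqrt{m_a}/K+C\sqrt{TE^3}\le C_\eta\sqrt M/K.$$

Put $\varpi=\nabla\kappa(u_1)$. It follows that $\|\nabla\kappa(u_p)-\varpi\|$ and $\|Z_p-Z_{p'}\|$ are at most $C_\eta/K$. Each diagonal entry of $Z_p$ is at most $CE^3/M\le C_\eta/K$ in absolute value. These constants do not depend on $K$. **Fix $K\ge1/\eta$ so that all three bounds are at most $\eta$.**

Up to $O(\eta)$, there are now three cases.

- If $a$ is false, then so is every $w\succ a$, and $c_{p,w}-c_{p',w}=\lambda_{p,a}-\lambda_{p',a}$.
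- If $a$ is true and $w$ is false, then $c_{p,w}=\langle\varpi,\theta_{1,w}\rangle-\theta_{1,w}(p)-\delta_0$.
- If both are true, then $c_{p,w}=\varpi(p)-1-\delta_0$, whose average over $p$ is $-2\delta_0$.

Consequently,

$$|c_{p,w}-c_{p',w}|\le1+C\eta\ \text{ for all }w,\qquad\bar c_w=-k\delta_0+O(\eta)\ \text{ for true }w.\tag{9}$$

By Lemma B.2, (5) and bounded overlap, $\nabla^2F_p$ is the sum of three parts: the blocks $\beta Z_p$, an error of norm $O(\eta)$, and a diagonal matrix. At a non-head coordinate attached to $w$, the entry of this diagonal matrix is

$$\beta\,c_{p,w}\chi^\circ-\sigma_{p,w}\chi^\circ-2\ell_{p,w}\psi\,\omega^\circ.\tag{10}$$

At the head of group $a$, the entry is

$$-2\ell_{p,a}\hat\psi\,\hat\omega^\circ.\tag{11}$$

For Templates I and II, the same description holds with $\beta=1$, $Z_p=0$, no heads, and $c_{p,w}=k\lambda_{p,w}$. Statement (9) also holds for them. In Template II, this is because $\lambda_{p,w}$ does not depend on $p$.

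#### Bounding the heterogeneity

Up to an error of norm $O(\eta)$, the matrix in (T3) is diagonal. Its non-head entries are

$$\beta(c_{p,w}-c_{p',w})\chi^\circ+\Big[(\sigma_{p,w}-\sigma_{p',w})(1-\chi^\circ)-2(\ell_{p,w}-\ell_{p',w})\psi\,\omega^\circ\Big].$$

If neither worker is blind to $w$, the bracket is $O(\eta)$ by (D1). Otherwise, by symmetry, assume that $p'$ is blind. The bracket is then $1-\chi^\circ-2\ell_{p,w}\psi\omega^\circ$. Since $0\le\omega^\circ\le1-\chi^\circ$, its absolute value is at most $1-\chi^\circ$.

By (9), the entry has absolute value at most $1+C\eta$ in both cases. For heads the calculation is the same, with $\chi^\circ=0$ and with $\hat\psi\hat\omega^\circ$ in place of $\psi\omega^\circ$. This proves (T3).

#### Bounding the objective from below

The terms containing $\sigma$ cancel in $F$. By (8), the gates contribute at least $-Cb-C\eta Q$. The remaining terms at the $T+1$ true nodes contribute at least $-Cb$.

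A false node contributes $\bar\lambda_w\chi\ge-\eta\chi$ in Template I, and nothing in Template II. In Template III, (7) gives $\alpha_{p,a}\kappa(u_{p,a})\ge\langle\theta_{p,a},u_{p,a}\rangle$. So a false group has

$$\bar W_a\ge\bar\lambda_am_a\ge-\eta Q_a.$$

Thus $F\ge-Cb-C\eta Q$.

For the radial derivative, write $\mathcal EV=\langle t,\nabla V\rangle-2V$. By (5), $|\mathcal E\chi(t_i)|\le C\eta t_i^2\mathbb 1_{i\in A}$. Together with (7), this gives, on the support of $\beta$,

$$|\mathcal EW_{p,a}|\le C\eta Q_a+2M\log P\le C\eta Q_a.$$

The last step uses $M\le n_a/E\le\eta Q_a$. Since $|\langle t,\nabla n_a\rangle|\le CQ_a$ and $|\beta'(n_a)W_{p,a}|\le C\eta$, we also have $|\mathcal E(\beta W_{p,a})|\le C\eta Q_a$.

By (4), (5) and (8), a non-root gate $V$ has $|\mathcal EV|$ at most $C/E$ times the part of $Q$ in its controlling variables. The root gate has $|\mathcal EV|\le Cb$. Hence $|\mathcal EF|\le Cb+C\eta Q$, which completes (T4).

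#### Finding negative curvature

Assume that no coordinate attached to $v_T$ is active.

In Templates I and II, let $w$ be the first true node with $t_w^2/2\le E^2$. It exists because $v_T$ qualifies. At this coordinate, $\psi(t_{w^-})=1$ and $\chi^\circ+\omega^\circ=1$. Averaging (10) gives

$$\partial_w^2F=-k\delta_0\chi^\circ-2\delta_0\omega^\circ+O(\eta)\le-k\delta_0+C\eta.$$

In Template III, let $a$ be the first true node with $n_a<E^5M$. It exists because $n_{v_T}=0$. Then $\hat\psi(n_{a^-})=1$.

*Case I: $y_a^2/2\le E^2M$.* Here $\hat\omega^\circ=1$, and averaging (11) gives $\partial_{y_a}^2F=-2\delta_0+O(\eta)$.

*Case II: $y_a^2/2>E^2M$.* Here $a\ne v_T$, $\beta(n_a)=1$ and $\psi(y_a)=1$. Let $w\succ a$ be the first true node with $t_{a,w}^2/2\le E^2$. Then $\psi(t_{a,w^-})=1$ and $\chi^\circ+\omega^\circ=1$. By (9), (10) and the bound on the diagonal of $Z_p$, we get $\partial_{t_{a,w}}^2F=-2\delta_0+O(\eta)$.

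This proves (T5) and Lemma B.1. ∎

### B.4 Reducing the Dimension

The templates have exponentially many coordinates. Only a few matter at any bounded point, so they can be represented by nearly orthogonal directions.

**Lemma B.3.** Fix a template and $\varepsilon_0>0$. There is an integer $s\le C_\eta(b+\varepsilon_0^2)$ such that the following holds for every $d\ge C_\eta s^2T\log N$. There are functions $\tilde f_p$ on $\mathbb R^d$, each determined by worker $p$'s cards, and lists $\mathcal L(x)$ of at most $s$ nodes, independent of the deal, with these properties.

1. The heterogeneity is at most $1+C\eta$. The second and third derivatives are at most $C_\eta$, and $\nabla\tilde f_p(0)=0$.
2. The average $\tilde f$ satisfies $\tilde f(0)-\inf\tilde f\le Cb$.
3. If $x$ is $(\varepsilon_0,k\delta_0-C\eta)$-optimal for $\tilde f$, then $v_T\in\mathcal L(x)$.
4. In Template II, the restriction of $\tilde f_p$ to a neighborhood of $x$ is determined by worker $p$'s cards on $\mathcal L(x)$.

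*Proof.* Take $r^2=C_\eta(b+\varepsilon_0^2)\ge b$ with a sufficiently large constant, and put $s=\lceil E^2r^2\rceil+1$. Let $\xi=\eta/C_\eta$ be sufficiently small.

Split $\mathbb R^d$ into orthogonal subspaces $V_1,\dots,V_P$ of dimension at least $\lfloor d/P\rfloor$. For each coordinate $i$ attached to $w$, choose a unit vector $U_i\in V_{\iota(w)}$, so that

$$|\langle U_i,U_{i'}\rangle|\le\xi/(4s)\qquad(i\ne i').$$

There are at most $N^{2T+2}$ coordinates. Random sign vectors, Hoeffding's inequality and a union bound show that such vectors exist in the stated dimension.

Let $U$ be the matrix with rows $U_i$. Any $4s$ or fewer rows have a Gram matrix within $\xi$ of the identity.

Suppose that $\|x\|^2\le Er^2$. If $s$ coordinates of $t=Ux$ were active, we would have $2s/E\le2\|x\|^2\le2Er^2$, a contradiction. So $|A|<s$, $|J|\le4s$ and $Q\le2\|x\|^2$. Let $\mathcal L(x)$ list the nodes to which active coordinates are attached. For $\|x\|^2>Er^2$, let $\mathcal L(x)$ be empty.

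Let $\Pi_p$ be the projection onto $V_p$. Put $\Sigma_p=I/P-\Pi_p$ and $g(x)=1-S_1(\|x\|^2/r^2)$. Define

$$\tilde f_p(x)=g(x)F_p(Ux)+\tfrac12x^\top\Sigma_px+C_1\eta\|x\|^2,$$

where $C_1$ is a large constant depending only on $P$. Note that $\sum_p\Sigma_p=0$ and $\Sigma_pU_i=\sigma_{p,i}U_i$.

*Property 1.* The functions $\tilde f_p$ are even and vanish at $0$. We have $\|\nabla^jg\|\le C\eta\|x\|^{-j}$ for $j=1,2,3$, and these derivatives vanish unless $r^2\le\|x\|^2\le Er^2$. With (T1) and (T2), this gives the derivative bounds.

Let $\Sigma=\Sigma_p-\Sigma_{p'}$, so that $\|\Sigma\|\le1$. This is the whole Hessian difference when $\|x\|^2>Er^2$. Otherwise, let $H$ be the $J\times J$ block of $\nabla^2(F_p-F_{p'})$. Lemma B.2 with $n=\|x\|^2$ gives

$$\nabla^2(\tilde f_p-\tilde f_{p'})=(1-g)\Sigma+g\,(\Sigma+U_J^\top HU_J)+O(\eta).$$

The matrix $\hat U=(U_JU_J^\top)^{-1/2}U_J$ has orthonormal rows and is within $C\xi$ of $U_J$. Its row $i$ lies in the same subspace $V_j$ as $U_i$, because the Gram matrix is block diagonal. Replacing $U_J$ by $\hat U$ costs $C_\eta\xi\le\eta$.

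Now $\Sigma+\hat U^\top H\hat U$ is an orthogonal direct sum of a principal submatrix of the matrix in (T3) and a restriction of $\Sigma$. Its norm is therefore at most $1+C\eta$.

*Property 2.* For large $C_1$, (T2), (T4) and $|\langle x,\nabla g\rangle|\le C\eta$ give

$$\tilde f(x)\ge-Cb,\qquad\langle x,\nabla\tilde f(x)\rangle\ge\eta\|x\|^2-Cb.$$

*Property 3.* By the last inequality and the choice of $r$, every $x$ with $\|x\|\ge r$ has $\|\nabla\tilde f(x)\|\ge\eta r/2>\varepsilon_0$.

If $\|x\|<r$, then $g=1$ near $x$. If also $v_T\notin\mathcal L(x)$, then (T5) supplies a coordinate $i$. It lies in $J$, since $\partial_i^2F\ne0$ for small $\eta$. The curvature of $\tilde f$ along row $i$ of $\hat U$ is at most $-k\delta_0+C\eta$. Enlarging $C$ makes this inequality strict.

*Property 4.* In Template II, the card at $w$ enters only through terms containing $\chi(t_w)$ or $\psi(t_w)$. These vanish near $t$ unless $t_w$ is active. ∎

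### B.5 The True Leaf Is Hard to Find

**Lemma B.4 (Poincaré inequality).** Let $X$ be the seeds, and $Y$ one worker's cards, on any set of false nodes. Every real or vector-valued function $\phi$ satisfies

$$\operatorname{Var}\phi(Y)\le4K^2\,\mathbb E\operatorname{Var}(\phi(Y)\mid X).$$

*Proof.* First consider one node and a real-valued $\phi$. Let $d_l(j,\pi)$ be the increment of $\phi$ from strength $l/K$ to strength $(l+1)/K$. Then

$$\mathbb E\operatorname{Var}(\phi\mid X)=\frac1{4K}\mathbb E_{j,\pi}\sum_ld_l^2,\qquad\operatorname{Var}\phi\le\mathbb E|\phi(Y)-\phi(\text{blank})|^2\le K\,\mathbb E_{j,\pi}\sum_ld_l^2.$$

This proves the claim for one node.

Equivalently, the operator $\phi\mapsto\mathbb E[\phi\mid X]$ has norm at most $(1-1/(4K^2))^{1/2}$ on mean-zero functions. Singular values multiply under tensor products, so the same bound holds for independent nodes [18]. For vector-valued $\phi$, sum over coordinates. ∎

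**Lemma B.5 (Unlimited computation).** Suppose that each worker knows all its own cards from Appendix B.1, and that $RP\le T-1$. An $R$-round protocol with $\mathcal M$-bit messages outputs a list of $s$ nodes containing $v_T$ with probability at most

$$s/N+T(2KP)^T\sqrt{8K^2\mathcal M/N}.$$

*Proof.* We may let the workers speak one at a time, in cyclic order, for a total of $T-1$ messages.

Consider the problem on a subtree of height $h$ whose root is true. Allow $h-1$ messages, starting with the worker blind to the children of that root. Let $\mathsf p_h$ be the best success probability. We must bound $\mathsf p_T$, and clearly $\mathsf p_1\le s/N$. It suffices to prove

$$\mathsf p_h\le\mathsf p_{h-1}+(2KP)^h\sqrt{8K^2\mathcal M/N}.\tag{12}$$

Fix the shared randomness and the first speaker's root card. Both are independent of everything else. The first message $\mathsf m$ is then a function of $Y_1,\dots,Y_N$, the speaker's cards in the $N$ child subtrees.

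**Step 1: all subtrees false.** Suppose first that every node in these subtrees is dealt as a false node, with seeds $X=(X_1,\dots,X_N)$. Write $X_{-i}$ for the seeds outside subtree $i$. Let $\mathsf P_i$ be the law of $\mathsf m$ given $(X_{-i},Y_i)$, and let $\mathsf Q_i$ be its law given $X_{-i}$.

The $Y_i$ are independent given $X$. Measuring information in nats, we get

$$\sum_iI(\mathsf m;Y_i\mid X)\le I(\mathsf m;Y\mid X)\le\mathcal M.$$

We use the standard inequalities $\mathrm{TV}(\mathsf P,\mathsf Q)^2\le\|\sqrt{\mathsf P}-\sqrt{\mathsf Q}\|^2\le\mathrm{KL}(\mathsf P\|\mathsf Q)$. The law of $\mathsf m$ given $(X,Y_i)$ is also $\mathsf P_i$. Hence

$$\mathbb E\operatorname{Var}(\sqrt{\mathsf P_i}\mid X)\le\mathbb E\big\|\sqrt{\mathsf P_i}-\sqrt{\operatorname{law}(\mathsf m\mid X)}\big\|^2\le I(\mathsf m;Y_i\mid X).$$

The law $\mathsf Q_i$ is the average of $\mathsf P_i$ over an independent copy of $Y_i$. Convexity of total variation and Lemma B.4, applied with $X_{-i}$ fixed, give

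$$\mathbb E\,\mathrm{TV}(\mathsf P_i,\mathsf Q_i)\le\sqrt{2\,\mathbb E\operatorname{Var}(\sqrt{\mathsf P_i}\mid X_{-i})}\le\sqrt{8K^2I(\mathsf m;Y_i\mid X)}.$$

The average of this over $i\in[N]$ is at most $\sqrt{8K^2\mathcal M/N}$.

**Step 2: one subtree true.** Now let the root of subtree $i$ be true. We claim that the law of $Y_i$ has density at most $(2KP)^h$ with respect to its law in Step 1.

At a false node, a given card $(1,p,\pi)$ has probability $1/(2KPN)$. Each path through the subtree has probability $N^{-(h-1)}$. Consider one of its $h-1$ non-leaf levels. If the speaker sees the pointer there, the card forces the next node and the likelihood ratio is at most $2KPN$. If the speaker is blind, there are $N$ choices, each with ratio at most $2KP$. The leaf contributes at most $2KP$. Multiplying proves the claim.

The other subtrees keep their law and are independent of subtree $i$. So $\mathsf m$ still has conditional law $\mathsf P_i$. Under the true deal, the expectation of $\mathrm{TV}(\mathsf P_i,\mathsf Q_i)$ is therefore at most the last term of (12).

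**Step 3: removing the message.** Given an instance of height $h-1$, the workers publicly sample a uniform $i$, the seeds $X_{-i}$, and a message $\mathsf m\sim\mathsf Q_i$. They place their instance in subtree $i$.

The original speaker samples $Y_{-i}$ conditionally on $(X_{-i},Y_i,\mathsf m)$, and chooses it arbitrarily if this condition has probability zero. Each other worker samples its remaining cards from the seeds and reads its root card from $i$. They then run the remaining $h-2$ messages.

Given the seeds, the cards of different workers are independent. So if $\mathsf m$ had been sampled from $\mathsf P_i$, this procedure would reproduce the original joint law exactly. Sampling from $\mathsf Q_i$ loses at most the expected total variation distance. This proves (12). ∎

**Lemma B.6 (Limited computation).** Suppose that all cards at false nodes are blank, and that each worker may inspect $s\mathcal B$ of its own cards per round. If $RP\le T-1$, an $R$-round protocol outputs a list of $s$ nodes containing $v_T$ with probability at most $Ts\mathcal B/N$.

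*Proof.* Define a modified execution. In round $i$, worker $p$ is shown blank cards at all depths at least $l=(i-1)P+p$.

In this execution, cards seen in earlier rounds reveal the path only up to depth $(i-1)P<l$. Worker $p$ is blind to $v_l$, so its own cards at depths below $l$ do not reveal which child $v_l$ is. Its inspections in round $i$ are thus independent of that choice. Each one hits a true node of depth at least $l$ with probability at most $1/N$.

The real and modified executions agree unless such a hit occurs. A hit has probability at most $RPs\mathcal B/N$. The modified output is independent of the last step of the path, so it contains $v_T$ with probability at most $s/N$. Adding the two bounds proves the lemma. ∎

### B.6 Proofs of Propositions 4.4 and 4.5

Use Template I for the first claim of Proposition 4.4, Template III for its second claim, and Template II for Proposition 4.5. In each case $\gamma<k\delta_0\zeta$.

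With $C$ as in Lemma B.3, choose $\eta$ so small that $\zeta'=\zeta/(1+C\eta)$ satisfies $\gamma\le(k\delta_0-C\eta)\zeta'$. This choice depends only on $P$ and $\gamma/\zeta$, and from now on constants may depend on both. Define

$$f_p(x)=\zeta'\tau^2\tilde f_p(x/\tau),\qquad\tau=C_\eta\zeta'/\rho,\qquad\varepsilon_0=\varepsilon/(\zeta'\tau).$$

These functions satisfy Assumptions 1 and 2. They satisfy Assumption 4 when $L\ge C\zeta$. Their initial gap is at most $C\zeta^3b/\rho^2$, so Assumption 3 holds if $b\le c\Lambda$. We may therefore take

$$T=\lfloor c\Lambda\rfloor\ \text{ in Templates I and II},\qquad T=\lfloor c\sqrt\Lambda\rfloor\ \text{ in Template III}.$$

If $T=0$ there is nothing to prove. Otherwise $T,s\le C\mathcal X$. By Lemma B.3, every $(\varepsilon,\gamma)$-optimal output $x$ yields a list $\mathcal L(x/\tau)$ containing $v_T$.

For Proposition 4.4, choose $N$ so that the bound in Lemma B.5 is below $1/2$. This is possible with $\log N\le C(\mathcal X+\log\mathcal M)$.

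For Proposition 4.5, property 4 of Lemma B.3 simulates each query by $s$ card inspections. Take $N=4Ts\mathcal B$ and apply Lemma B.6.

In both cases, the dimension condition of the proposition implies that of Lemma B.3. A protocol with $RP\le T-1$ then succeeds with probability less than $1/2$ on a random deal, and hence on some fixed deal. Every correct protocol therefore has $R\ge T/P$. ∎
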